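# Where Validation-Gated Evolution Stops: A Tight Worst-Case Law for Margin and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A validation gate lets an agent with frozen weights keep an update only if the update raises its success rate by a margin $\rho$. Such a process must stop. We determine how good the agent can be guaranteed to be when it does.

Our model places no limit on computation. Tasks are i.i.d., and the unknown verifier lies in a known class whose *contrastive dimension*, a variant of VC dimension, is at most $d$. Each update is built from at most $b$ tasks and a note of bounded length. The agent's *headroom* is the probability that it fails a task which a fresh rollout of the base model solves. In the worst case over classes, repositories, base models and starting policies, the smallest achievable final headroom is

$$\Theta\big(\rho^{\,1-d/(b+1)}\big)\quad\text{for } b\ge d,\qquad\qquad \Theta(1)\quad\text{for } b<d,$$

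with constants depending only on $b$ and $d$. The upper bound builds its updates only from mixed-outcome tasks. With $b=40d$, we also obtain headroom $16\sqrt\rho$ after $\widetilde O(d/\rho^2)$ tasks, with absolute constants.

| Tasks per update | $b<d$ | $b=d$ | $b=2d-1$ | any $b\ge d$ |
|---|---|---|---|---|
| Worst-case final headroom | $\Theta(1)$ | $\Theta(\rho^{1/(d+1)})$ | $\Theta(\rho^{1/2})$ | $\Theta(\rho^{1-d/(b+1)})$ |

**Table 1: Batch size determines where the gate stops.** Each entry is for fixed $b$ and $d$ as $\rho\to0$.

## 1 Introduction

Y. Wang et al. (2026) describe long-horizon self-evolution as a loop of three operators. *Extract* turns a task with both successful and failed rollouts into a candidate skill. *Validate* admits the candidate if it improves held-out performance by a margin $\rho$. *Retrieve* applies the admitted skills to later tasks. Their system, VALVE, retains its gains far better than its ungated counterpart, and they prove that it accepts at most $1/\rho$ updates.

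That convergence theorem also holds for an agent that never accepts anything. It leaves open whether the agent stops because little remains to be learned, or because the gate prevents it from learning the rest.

The second outcome is a real possibility. An ungated agent can store observations that are useless separately and combine them later. A gated agent can store only what helps at once. This gets harder as the agent improves. When failures are rare, a new rule must distinguish them from the much more common successes, using only the few tasks from which it was extracted.

We quantify this obstacle in terms of the margin, the number $b$ of tasks behind one update, and the dimension $d$ of the verifier class. Throughout, tasks are i.i.d., the class is known, and computation is unrestricted.

Our contributions are:

- **Guaranteed progress from small batches.** For every $b\ge d$, an extractor that we call Swap-or-Drop reaches headroom $O_{b,d}(\rho^{1-d/(b+1)})$ from any starting policy. We do not assume that improving updates exist. The proof shows that they do, and that the extractor finds them (Theorem 1).

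- **A matching lower bound.** For one class of dimension at most $d$ and one starting policy, no method using $b$ tasks and a note of fixed length per update attains a better exponent. If $b<d$, evolution can remain at constant headroom however small the margin is (Theorem 3).

- **Polynomial sample requirements.** Batches of $40d$ tasks and margin $\varepsilon^2/240$ reach headroom $\varepsilon$. A stream of $\widetilde O(d/\varepsilon^4)$ tasks and one reused panel of $\widetilde O(1/\varepsilon^6)$ tasks suffice, and with high probability population performance never decreases (Theorem 2 and Corollary 1).

## 2 Related Work

**Theory of gated self-evolution.** Y. Wang et al. (2026) certify the updates that a gate accepts. Their treatment of panel reuse counts acceptance histories, as do Blum and Hardt (2015) and Dwork et al. (2015). Q. Cai et al. (2026) derive performance ceilings from the cost of verification, and express progress through the probability of generating a qualified update. The progress bounds of Hamm and Zhang (2026) and H. Wang (2026) assume that a passing update keeps being proposed with positive probability. We study when that assumption can be met.

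**Monotone learning.** In the evolvability model of Valiant (2009), proposals are made without seeing examples. Under quadratic loss, Feldman (2011, 2012) obtains monotone evolution for large-margin halfspaces and, over a fixed distribution, for classes learnable by statistical queries. Bousquet et al. (2022) make expected error monotone in the sample size, for learners that may use the whole sample. Our updates use a fixed number of examples and improve the success rate itself under every distribution. Helmbold and Warmuth (1995) show that $O(d)$ examples suffice to beat a fair coin, whereas we must beat an arbitrary incumbent. Feldman and Ghazi (2017) prove a related hierarchy in the number of examples read by one statistical query.

**Sample compression.** A compression scheme rebuilds a classifier that is correct on a whole sample from a few of its examples (Littlestone and Warmuth, 1986). Total binary classes of VC dimension $d$ have schemes of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), recently improved to nearly quadratic size (Y. Cai et al., 2026). For partial classes, size $\widetilde O(d\log m)$ suffices on samples of size $m$, and no bound independent of $m$ exists even at $d=1$ (Alon et al., 2021). We ask only for an improvement, and show that $d$ examples then suffice, for partial classes as well (Corollary 2).

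**Techniques that we borrow.** Missing label patterns on $d+1$ points appear in Floyd and Warmuth (1995). Our hard class is a hypergraph form of the clique versus independent set problem (Yannakakis, 1991), which Alon et al. (2021) connected to partial classes. Encoding hyperedges by parities of shares follows the valuation functions of Hubička et al. (2022).

## 3 Swap-or-Drop: Gated Evolution from Small Batches

Section 3.1 gives the model and the extractor, and Section 3.2 states the matching bounds. Section 3.3 implements the gate with a finite panel. Appendix A contains all proofs.

### 3.1 Problem setup and the Swap-or-Drop framework

**Problem setup.** Tasks $x$ and answers $y$ range over countable sets. A *repository* consists of a task distribution $\mathcal D$ and a verifier $s(x,y)\in\{0,1\}$. Both are unknown, but $s$ belongs to a known class $\mathcal S$. A task may have any number of correct answers.

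A *policy* $\sigma$ maps tasks to distributions over answers, and $F(\sigma)$ denotes its success probability under $\mathcal D$. The frozen base model is a policy $\pi$. Evolution starts from an arbitrary policy $\sigma_0$, such as greedy decoding of $\pi$ or the result of earlier tuning.

A *contrast* is a triple $z=(x,y,y')$, and its *sign* is $s(z):=s(x,y')-s(x,y)$. Under the current policy $\sigma$, each stream task gives one contrast with

$$x\sim\mathcal D,\qquad y\sim\sigma(\cdot\mid x),\qquad y'\sim\pi(\cdot\mid x).$$

The two rollouts are independent given $x$, and both verdicts are observed. We call the contrast a *miss* if its sign is $+$ and a *save* if its sign is $-$. These are the two kinds of mixed outcome. Let $\mu^+$ and $\mu^-$ be the law of the contrast restricted to misses and to saves, without normalization.

The *headroom* $M(\sigma)$ is the probability of a miss. A union bound over $k$ base rollouts gives

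$$F(\sigma)\ \ge\ \text{pass@}k(\pi)-k\,M(\sigma)\qquad\text{for every }k. \tag{1}$$

If $p(x)$ is the base solve probability, then $M(\pi)=\mathbb E[p(1-p)]$. This is the quantity that Y. Wang et al. (2026) estimate by their statistic vmass.

**Definition 1 (Contrastive dimension).** The contrastive dimension of $\mathcal S$ is the largest number of contrasts on which the verifiers in $\mathcal S$ realize every pattern of signs from $\{+,-\}$.

This is at most the VC dimension of $\mathcal S$ on task–answer pairs. It equals the Natarajan dimension when every task has exactly one correct answer. With two answers, at most one of them correct, it equals the VC dimension of the corresponding partial concept class.

**Updates.** A *$b$-item* consists of at most $b$ contrasts on tasks of the repository, their verdicts, and a note of at most $L$ bits. A *decoder*, fixed independently of the repository, turns the current policy $\sigma$ and an item into a candidate policy $\sigma'$. The *gain* of the item is $F(\sigma')-F(\sigma)$. The extractor may use all past experience to choose an item, but only accepted items affect the deployed policy.

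**Validate.** A *$\rho$-gate* accepts every item with gain at least $2\rho$ and rejects every item with gain below $\rho$. Its other decisions are arbitrary, provided they do not depend on future stream tasks or rollouts. It therefore accepts at most $\lfloor1/\rho\rfloor$ items and has zero drawdown. We assume $0<\rho\le1$ and $d\ge1$.

**Retrieve.** In our upper bounds, an item describes a set $R$ of contrasts. The candidate policy draws $y$ from $\sigma$ and $y'$ from $\pi$. It submits $y'$ if $(x,y,y')\in R$, and $y$ otherwise. It never calls the verifier, and its gain is

$$\mu^+(R)-\mu^-(R). \tag{2}$$

**Extract.** Fix integers $h,r\ge1$ and $a\ge0$, and put $u=h+r-1$. A *list* consists of contrasts $z_1,\dots,z_m$, where $h-1\le m\le u$, together with $a$ further contrasts called *anchors*.

**Definition 2 (Template).** A template is a word $\omega\in\{+,-\}^h$ and a set $H$ of lists such that every list in $H$ with $m\ge h$ has two properties.

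- **(T1)** Deleting any one $z_i$ gives a list in $H$.
- **(T2)** No verifier in $\mathcal S$ gives $z_1,\dots,z_h$ the signs $\omega$ while giving every anchor the sign $+$.

Appendices A.2 and A.3 build templates from $\mathcal S$ alone. Given a template and a target $\varepsilon\in(0,1]$, one *episode* of Swap-or-Drop runs as follows, with $\tau=\lceil1/\rho\rceil$.

1. Read the stream until $u+a$ misses have arrived, and use them as $z_1,\dots,z_u$ and the anchors. End the episode if they have not arrived within $\lceil2(u+a)/\varepsilon\rceil$ tasks. Set $m=u$ and $j=0$.
2. While $j<h$ and $m\ge h$, do the following.
   - **Pass.** If $\omega_{j+1}=+$, increase $j$ by one.
   - Otherwise vacate slot $j+1$, let $T$ be the rest of the list, and propose
   $$R_T:=\{z:\ \text{putting $z$ in the vacant slot gives a list in }H\}.$$
   If the gate accepts, end the episode. If it rejects, read $\tau$ more tasks and make one of two moves.
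     - **Swap.** If these tasks give a save in $R_T$, put the first such save in the slot and increase $j$ by one.
     - **Drop.** If they do not, delete the slot and decrease $m$ by one.

An episode makes at most $u$ proposals. Each is described by at most $u+a-1$ mixed-outcome contrasts and a note identifying the template and the vacant slot. The extractor repeats episodes, and halts once a prescribed number of consecutive episodes produce no acceptance.

### 3.2 Final performance and its limits

**Theorem 1 (Progress at every batch size $b\ge d$).** Let $\mathcal S$ have contrastive dimension at most $d$, let $b\ge d$, and let $\delta\in(0,1)$. Swap-or-Drop can be run with $b$-items and $O(d)$-bit notes so that the following holds for every repository, base model, starting policy and $\rho$-gate. It halts after $O_{b,d}\big(\rho^{-2}\ln\frac{2}{\rho\delta}\big)$ stream tasks, and with probability at least $1-\delta$ its final policy satisfies

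$$M(\sigma)\le C_{b,d}\,\rho^{\,1-d/(b+1)}.$$

The constant $C_{b,d}$ depends only on $b$ and $d$, and $C_{d,d}\le30$.

To see where the exponent comes from, suppose the headroom is at least $\varepsilon$. A rule is rejected either because it covers few misses or because it also covers many saves. In the second case a harmful example is easy to find, and swapping it in multiplies the probability density of the list by $O(1/\varepsilon)$. In the first case, dropping the slot multiplies that density by $O(\rho/\varepsilon)$.

If the initial list lies in $H$, the dimension bound allows at most $d$ swaps, so an unsuccessful episode must make $b+1-d$ drops. The probability of this is $O_{b,d}\big(\varepsilon^{-d}(\rho/\varepsilon)^{b+1-d}\big)$, which is small once $\varepsilon\gg\rho^{1-d/(b+1)}$.

The constants in Theorem 1 involve Ramsey numbers. A larger batch removes them.

**Theorem 2 (Absolute constants).** Let $\mathcal S$ have contrastive dimension at most $d$, let $\gamma\in(0,1]$ and $\delta\in(0,1)$, and suppose

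$$b\ge\frac{10d}{\gamma}\Big(\Big\lceil\log_2\frac1\gamma\Big\rceil+4\Big).$$

Swap-or-Drop can be run with $b$-items and $O(\log b)$-bit notes so that the following holds for every repository, base model, starting policy and $\rho$-gate. It halts after $O\big(b\rho^{-2}\ln\frac2{\rho\delta}\big)$ stream tasks, and with probability at least $1-\delta$,

$$M(\sigma)\le(240\rho)^{1/(1+\gamma)}.$$

In particular, $b=40d$ gives $M(\sigma)\le16\sqrt\rho$.

The exponent of Theorem 1 cannot be improved, even by an extractor that knows the repository.

**Theorem 3 (Matching lower bound).** Let the answers be $\{0,1\}$. Let $\pi$ answer $0$ with probability $2/3$, and let $\sigma_0$ be its greedy decoding, which always answers $0$. For each $d$ there is a class $\mathcal S_d$ of contrastive dimension at most $d$, and for each $b\ge1$ a constant $c_{b,d}>0$, with the following property.

For every $\rho$, every note length $L$ and every $\delta\in(0,1)$, there is a distribution over repositories with verifiers in $\mathcal S_d$ such that, for every decoder, with probability at least $1-\delta$,

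$$M(\sigma_0)\ge c_{b,d}\,\rho^{\max\{0,\ 1-d/(b+1)\}}$$

and no $b$-item has gain $\rho$ or more over $\sigma_0$. On this event a $\rho$-gate never accepts an update.

The decoder in Theorem 3 may output any policy. The theorem therefore covers a language model that reads $b$ tasks and writes a skill of any length, since that model can be made part of the decoder. It also covers randomized proposals over any horizon fixed in advance: condition on the random seeds and put the proposal's index in the note.

### 3.3 Validation with a finite panel

Let $V$ be a panel of $n$ i.i.d. tasks from $\mathcal D$, independent of the stream and reused for every proposal. To test $R$, draw a fresh pair of rollouts on each panel task and average $s(z)\mathbf 1\{z\in R\}$ over the resulting contrasts. Accept if the average is at least $3\rho/2$. The extractor sees only this decision.

**Corollary 1 (Sizing for a target headroom).** Let $\mathcal S$ have contrastive dimension at most $d$, and let $\varepsilon,\delta\in(0,1)$. Take $b=40d$ and $\rho=\varepsilon^2/240$. A stream of $O\big(d\varepsilon^{-4}\ln\frac2{\varepsilon\delta}\big)$ tasks and a panel of $O\big(\varepsilon^{-6}\ln\frac{2d}{\varepsilon\delta}\big)$ tasks suffice for the following to hold with probability at least $1-2\delta$. Every accepted update increases $F$, and the final policy has headroom at most $\varepsilon$.

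By (1), the final policy's single submission then succeeds with probability at least $\text{pass@}k(\pi)-k\varepsilon$, for all $k$ at once.

## 4 Insights for Skill Optimization

### 4.1 Extraction granularity

Restricting extraction to mixed outcomes costs nothing in the worst-case exponent. Theorem 1 obeys this restriction, while Theorem 3 does not impose it.

Restricting the batch size does have a cost. Suppose $b<d$ in Theorem 3. A larger panel and a smaller margin do not help, because no available item improves enough to pass. Yet $\mathcal S_d$ is a partial class of finite VC dimension, so it is PAC learnable (Alon et al., 2021). An ungated agent that stores one task at a time can learn it to any accuracy. The stall is caused by the requirement that each small batch help immediately.

Y. Wang et al. (2026) found that extracting from four tasks did worse than extracting from one. Their experiment concerns one particular extractor, and it also changed the number of validation rollouts. Our results concern the best possible extractor, so the two are compatible.

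### 4.2 Improving a classifier from $d$ examples

The upper bounds also apply to ordinary classification.

**Corollary 2 (Improvement from few examples).** For every total or partial binary class of VC dimension at most $d$ on a countable domain, there is a reconstruction map with the following property. Let $f$ be any classifier with error $\varepsilon>0$ under a distribution labeled by a member of the class. From $f$, at most $d$ suitable points of the support and $O(d)$ bits, the map builds a classifier with error at most $\varepsilon-(\varepsilon/30)^{d+1}$. With at most $40d$ points, it builds one with error at most $\varepsilon-\varepsilon^2/240$.

### 4.3 Scope

The upper bounds use a decoder designed for $\mathcal S$. We do not claim that it is computationally efficient or that a given language model implements it. Each accepted item adds one base rollout at test time. The stream and panel sizes are sufficient, and we do not claim that they are optimal.

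The lower bound is a worst case over classes and starting policies. Particular classes can be easier. For example, if $b$ and $L$ exceed the compression size of a binary class, one item can describe a perfect policy on any finite repository labeled by that class. Particular starting policies, including $\pi$ itself, may also be easier.

## 5 Conclusion

For i.i.d. tasks and a known verifier class of contrastive dimension at most $d$, we determined the worst-case headroom at which validation-gated evolution stops, up to constants depending on $b$ and $d$. With fewer than $d$ tasks per update, the gate can block all progress. With $b\ge d$ tasks, mixed outcomes suffice to reach headroom of order $\rho^{1-d/(b+1)}$, and no method guarantees a better exponent from every starting policy. The margin, and hence the validation budget, should therefore be chosen together with the extraction batch size.

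## A Proofs

Appendix A.1 analyzes an episode for an arbitrary template. Appendices A.2 and A.3 construct the two templates. Appendix A.4 proves the lower bound, and Appendix A.5 proves the corollaries.

### A.1 The episode bound

Let $P:=\mu^+/M(\sigma)$ be the law of a miss. Write $P^{u+a}(H)$ for the probability that a list of $u+a$ independent misses lies in $H$.

**Lemma 1 (Episode bound).** If $M(\sigma)\ge\varepsilon$, an episode ends in an acceptance with probability at least

$$\frac12\left[P^{u+a}(H)-\Big(\frac{10}\varepsilon\Big)^{h-1}\Big(\frac{6\rho}\varepsilon\Big)^{r}\right].$$

*Proof.* The expected wait for $u+a$ misses is at most $(u+a)/\varepsilon$. By Markov's inequality, Step 1 completes with probability at least $1/2$. The values of the misses are independent of their arrival times. Conditional on completion, the initial list therefore has law $P^{u+a}$, and the rest of the stream is fresh. We work under this conditioning.

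Let $\kappa$ be a sequence of moves, each a pass, a swap or a drop. Let $p_\kappa(\mathbf z)$ be the probability that the initial list is in $H$, the first moves are $\kappa$, and the resulting list is $\mathbf z$.

Define a product weight $\nu_\kappa(\mathbf z)$ with a factor $\mu^-(z)$ for each slot filled by a swap, and a factor $P(z)$ for each other slot and each anchor. Its total mass is at most one. We claim that, if $\kappa$ contains $i$ swaps and $i'$ drops,

$$p_\kappa(\mathbf z)\le\Big(\frac5\varepsilon\Big)^{i}\Big(\frac{3\rho}\varepsilon\Big)^{i'}\nu_\kappa(\mathbf z)\,\mathbf 1\{\mathbf z\in H\}. \tag{3}$$

This holds for the empty sequence, and a pass preserves it.

Suppose next that slot $j+1$ is vacated, leaving $T$. That slot holds an original miss. Summing the right side of (3) over its contents replaces the slot's factor and the indicator by $P(R_T)$. A further move occurs only if the gate rejects $R_T$. Put $q:=\mu^-(R_T)$. By (2), rejection implies $\mu^+(R_T)<q+2\rho$, so

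$$P(R_T)\le\frac{q+2\rho}{\varepsilon}.$$

*Swap.* A given contrast $z'$ is the first save in $R_T$ among the next $\tau$ tasks with probability

$$\mu^-(z')\,\mathbf 1\{z'\in R_T\}\sum_{t=0}^{\tau-1}(1-q)^t.$$

The first two factors supply the new slot's weight and the indicator of $H$. Since $\rho\tau\le2$, the remaining factor satisfies

$$\frac{q+2\rho}{\varepsilon}\sum_{t=0}^{\tau-1}(1-q)^t\le\frac{1+2\rho\tau}{\varepsilon}\le\frac5\varepsilon.$$

*Drop.* No save in $R_T$ arrives with probability $(1-q)^\tau$. Since $q(1-q)^\tau\le1/\tau\le\rho$,

$$\frac{q+2\rho}{\varepsilon}(1-q)^\tau\le\frac{3\rho}\varepsilon.$$

Moreover, $P(R_T)>0$ implies $T\in H$ by (T1). This proves (3) by induction.

At all times $z_1,\dots,z_j$ have true signs $\omega_1,\dots,\omega_j$, and all anchors have sign $+$. By (3), an episode that starts in $H$ stays in $H$. By (T2), it cannot reach $j=h$. If it ends without an acceptance, it must therefore end at its $r$-th drop, after at most $h-1$ other moves. The number of such move sequences is at most

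$$\sum_{j=0}^{h-1}\binom{r-1+j}{j}=\binom{r+h-1}{h-1}\le2^{r+h-1}.$$

By (3), each has probability at most $(5/\varepsilon)^{h-1}(3\rho/\varepsilon)^r$. Subtracting their total from $P^{u+a}(H)$ proves the lemma. ∎

**From episodes to runs.** Suppose that, whenever $M(\sigma)\ge\varepsilon$, an episode ends in acceptance with conditional probability at least $\beta$. Set

$$K=\lfloor1/\rho\rfloor,\qquad J=\Big\lceil\beta^{-1}\ln\frac{K+1}\delta\Big\rceil,$$

and halt after $J$ consecutive episodes without an acceptance.

The run visits at most $K+1$ policies. For each of them, the probability of halting there with headroom at least $\varepsilon$ is at most $(1-\beta)^J\le\delta/(K+1)$. Hence the final headroom is below $\varepsilon$ with probability at least $1-\delta$.

There are at most $(K+1)J$ episodes, and so at most $Q:=u(K+1)J$ proposals. If $\varepsilon\ge\rho$, the number of stream tasks is

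$$O\Big(\frac{u+a}{\beta\rho^2}\ln\frac2{\rho\delta}\Big). \tag{4}$$

Both choices of $\varepsilon$ below are at least $\rho$. If the chosen value exceeds one, the headroom bound is trivial and the extractor halts at once.

### A.2 Proof of progress at every batch size

*Proof of Theorem 1.* Take $h=d+1$, $r=b+1-d$ and $a=0$. Then $u=b+1$, so each proposal uses at most $b$ contrasts.

By the dimension bound, every ordered $(d+1)$-tuple of contrasts has a word in $\{+,-\}^{d+1}$ that no verifier realizes on it. Fix one such word and call it the *color* of the tuple.

Let $H_\omega$ consist of the lists all of whose subsequences of length $d+1$ have color $\omega$. Lists of length $d$ belong vacuously. Deletion preserves this property, which gives (T1). The definition of color gives (T2). Each episode draws $\omega$ uniformly at random and uses the template $(\omega,H_\omega)$. The note records $\omega$ and the vacant slot, which takes $O(d)$ bits.

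By Ramsey's theorem there is a least $N_0=N_0(b,d)$ such that every coloring of the $(d+1)$-subsets of $[N_0]$ with $2^{d+1}$ colors has a monochromatic subset of size $b+1$. Any sequence of $N_0$ misses thus has a subsequence of length $b+1$ in some $H_\omega$. Drawing the misses independently and taking a union bound gives

$$1\le\binom{N_0}{b+1}\sum_\omega P^{b+1}(H_\omega).$$

The average of $P^{b+1}(H_\omega)$ over $\omega$ is therefore at least

$$\alpha:=2^{-d-1}\binom{N_0}{b+1}^{-1}.$$

Set $C_{b,d}:=10(2/\alpha)^{1/(b+1)}$ and $\varepsilon:=C_{b,d}\,\rho^{r/(b+1)}$. Then

$$\Big(\frac{10}\varepsilon\Big)^{d}\Big(\frac{6\rho}\varepsilon\Big)^{r}\le\frac{10^{b+1}\rho^r}{\varepsilon^{b+1}}=\frac\alpha2.$$

Averaging Lemma 1 over $\omega$ gives $\beta=\alpha/4$, and (4) bounds the number of tasks.

If $b=d$, then $N_0=d+1$ and $\alpha=2^{-d-1}$. Hence $C_{d,d}=10\cdot2^{(d+2)/(d+1)}<30$. ∎

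### A.3 Proof of the bound with absolute constants

*Proof of Theorem 2.* Put

$$t=\lceil\log_2(1/\gamma)\rceil+4,\qquad h=dt,\qquad r=\lceil h/\gamma\rceil,\qquad a=4u-h,$$

where $u=h+r-1\le2h/\gamma$. Each proposal uses at most $5u\le10dt/\gamma\le b$ contrasts. Its note records only the vacant slot.

Let $\omega$ be the all-minus word. A list belongs to $H$ if no verifier gives the sign $-$ to $h$ or more of its entries $z_i$ while giving the sign $+$ to all its anchors. Properties (T1) and (T2) are immediate.

We bound $P^{u+a}(H)$ by symmetrization. On any $4u$ contrasts, the realized words in $\{+,-\}^{4u}$ form a family of VC dimension at most $d$. By the Sauer–Shelah lemma there are at most $(4eu/d)^d$ of them.

If the contrasts are i.i.d., all words with exactly $h$ minus signs are equally likely to be realized. A fixed such word is thus realized with probability at most $(4eu/d)^d/\binom{4u}h$. Apply this to each choice of $h$ entries together with the $4u-h$ anchors:

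$$1-P^{u+a}(H)\le\frac{\binom uh}{\binom{4u}h}\Big(\frac{4eu}d\Big)^d\le4^{-dt}\Big(\frac{8et}\gamma\Big)^d\le2^{-d}\le\frac12.$$

Here we used $2^t\ge16/\gamma$, and $2^t\ge et$ for $t\ge4$.

Set $\varepsilon:=(240\rho)^{1/(1+\gamma)}$, so that $6\rho/\varepsilon=\varepsilon^\gamma/40$. Since $\varepsilon\le1$ and $r\ge\gamma r\ge h$,

$$\Big(\frac{10}\varepsilon\Big)^{h-1}\Big(\frac{\varepsilon^\gamma}{40}\Big)^r\le\Big(\frac{10}\varepsilon\Big)^h\Big(\frac\varepsilon{40}\Big)^h\le\frac14.$$

Lemma 1 gives $\beta=1/8$, and (4) completes the proof. For $\gamma=1$, we have $t=4$ and $\sqrt{240}<16$. ∎

### A.4 Proof of the matching lower bound

We construct a random repository in which $b$ tasks reveal only limited information about any other task. We then arrange that, given this information, almost every failure of $\sigma_0$ is at least as likely to be a success.

**The class.** A task is a triple $(N,v,\chi_v)$. Here $v\in[N]$ is its *name*, and $\chi_v$ holds one bit $\chi_{v,A}$, called a *share*, for each $(d+1)$-set $A\subseteq[N]$ containing $v$. Given $d+1$ tasks with the same $N$ and distinct names forming a set $A$, their *parity* is $\sum_{v\in A}\chi_{v,A}$ modulo 2.

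A verifier in $\mathcal S_d$ is specified by $N$, one task $x_v$ for each name, and labels $\ell_v\in\{+1,-1\}$, subject to two conditions:

- any $d+1$ of these tasks with label $+1$ have parity $1$;
- any $d+1$ of these tasks with label $-1$ have parity $0$.

On $x_v$, the only correct answer is $1$ if $\ell_v=+1$ and $0$ if $\ell_v=-1$. On all other tasks, both answers fail.

Suppose that $d+1$ contrasts realize every sign pattern. Their tasks are distinct, because two mixed contrasts on one task have signs that are always equal or always opposite. All these tasks belong to a common verifier, so they have the same $N$ and distinct names. Every label pattern must occur on them. But parity $1$ excludes the all-minus pattern, and parity $0$ excludes the all-plus pattern. The contrastive dimension is therefore at most $d$.

**The random repository.** First let $b\ge d$. Define

$$\lambda_i:=\binom bi^{-1},\qquad\Lambda:=2^{(b+1)2^b+1},\qquad\varepsilon:=c_0\,\rho^{1-d/(b+1)},\qquad\eta:=\Lambda\varepsilon.$$

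Choose $c_0=c_0(b,d)>0$ small enough that, for all $\rho\le1$,

$$\eta\le2^{-2^b},\qquad\qquad\varepsilon\binom bd\eta^{d/(b+1-d)}\le\frac\rho2. \tag{5}$$

This is possible because $\varepsilon^{(b+1)/(b+1-d)}=c_0^{(b+1)/(b+1-d)}\rho$. For a large $N$, draw the repository as follows.

1. Give each name the label $+1$ with probability $\varepsilon$ and $-1$ otherwise, independently. Call the name positive or negative accordingly.
2. For each name $w$ and each set $I\subseteq[N]\setminus\{w\}$ with $1\le|I|\le d$, draw an independent bit $\xi(w,I)$. It equals $1$ with probability $\eta^{\lambda_{|I|}}$, which is at most $1/2$ by (5).
3. For a $(d+1)$-set $A$, put $e(A)=1$ if $A$ contains a positive name and $\xi(w,I)=1$ for every positive $w\in A$ and every nonempty set $I$ of negative names in $A$. Otherwise put $e(A)=0$.
4. Independently for each $A$, draw its $d+1$ shares uniformly subject to having parity $e(A)$.

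This defines a verifier in $\mathcal S_d$. Let $\mathcal D$ be uniform on its $N$ tasks. For $b<d$, use the same construction with $\varepsilon=1/2$ and $\xi\equiv1$.

We will use the following fact repeatedly. Given $(\ell,\xi)$, the shares of different sets $A$ are independent, and any proper subcollection of the shares of one set is uniform.

**What $b$ tasks reveal.** Fix a set $B$ of $b$ names. Let $\mathcal G$ be the information consisting of the labels and shares of these names, and the bits $\xi(w,I)$ with $\{w\}\cup I\subseteq B$. Define the *type* of a name $v\notin B$ by

$$t_v:=\big(e(A\cup\{v\})\big)_{A\subseteq B,\ |A|=d}.$$

Given $\mathcal G$, the pair $(\ell_v,t_v)$ is determined by $\ell_v$ and the bits $\xi(w,I)$ with $v\in\{w\}\cup I\subseteq B\cup\{v\}$. These collections of variables are disjoint for different $v$. By the fact above, they are jointly independent of $\mathcal G$. The pairs $(\ell_v,t_v)$ are thus i.i.d. given $\mathcal G$. Put

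$$\Gamma:=\sum_t\Big[\Pr(\ell_v=+1,\ t_v=t\mid\mathcal G)-\Pr(\ell_v=-1,\ t_v=t\mid\mathcal G)\Big]_+.$$

This is the largest expected gain of a rule that sees only the type. To bound it, we need two facts about the weights $\lambda_i$. A *down-set* is a family of sets that contains $\varnothing$ and is closed under taking subsets.

**Lemma 2 (Weights of down-sets).** Let $d\le b$. Let $\mathcal Z$ be a down-set on a ground set of size $\zeta\le b$, all of whose members have size less than $d$. Then

$$(b-\zeta)\sum_{I\in\mathcal Z}\lambda_{|I|+1}\le\sum_{I\in\mathcal Z}\lambda_{|I|}. \tag{6}$$

Also,

$$\sum_{i=1}^d\binom di\lambda_i=\frac d{b+1-d}. \tag{7}$$

*Proof.* Put $g_i=\binom\zeta i\lambda_i$. For $i<d$, we have $\lambda_{i+1}=\lambda_i\frac{i+1}{b-i}$ and $g_{i+1}=g_i\frac{\zeta-i}{b-i}$. Hence

$$(b-\zeta)\binom\zeta i\lambda_{i+1}=(i+1)(g_i-g_{i+1}).$$

Let $f_i$ be the fraction of $i$-subsets that lie in $\mathcal Z$, with $f_i=0$ for $i>\zeta$. Deleting a random element from a random subset shows that $f_i$ is nonincreasing. Also $f_d=0$. The left side of (6) equals

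$$\sum_{i=0}^{d-1}(i+1)f_i(g_i-g_{i+1})=\sum_{i=0}^dg_if_i+\sum_{i=1}^d i\,g_i(f_i-f_{i-1})\le\sum_{i=0}^dg_if_i,$$

and the last sum is the right side of (6).

For (7), take $\zeta=d$. For $i<d$,

$$(b+1-d)g_i=(b+1-i)g_i-(b-i)g_{i+1}.$$

Sum these identities and add $(b+1-d)g_d$ to get $(b+1-d)\sum_{i=0}^dg_i=b+1$. Since $g_0=1$, this gives (7). ∎

**Lemma 3 (Types give little gain).** For every value of $\mathcal G$, we have $\Gamma\le\rho/2$.

*Proof.* If $b<d$, there is only one type and $\varepsilon=1/2$, so $\Gamma=0$.

Let $b\ge d$, and condition on $\mathcal G$ throughout. Write $W$ and $Z$ for the positive and negative names in $B$, so that $|W|=b-|Z|$. Define the down-set

$$\mathcal Z_v:=\{I\subseteq Z:\ |I|\le d,\ \ \xi(v,I')=1\text{ for all nonempty }I'\subseteq I\}.$$

For a $d$-set $A\subseteq B$, let $e_0(A)$ be the product of $\xi(w,I)$ over $w\in A\cap W$ and nonempty $I\subseteq A\cap Z$. It is determined by $\mathcal G$. If $v$ is positive, then

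$$e(A\cup\{v\})=e_0(A)\,\mathbf 1\{A\cap Z\in\mathcal Z_v\}. \tag{8}$$

The type of a positive name is therefore a function $t(\mathcal Z_v)$ of its down-set. If $v$ is negative, then $e(A\cup\{v\})=0$ when $A\cap W=\varnothing$, and otherwise

$$e(A\cup\{v\})=e_0(A)\prod_{w\in A\cap W}\ \prod_{I\subseteq A\cap Z}\xi(w,I\cup\{v\}). \tag{9}$$

Call a down-set $\mathcal Z$ on $Z$ *shallow* if all its members have size less than $d$. For such a down-set, let $E_{\mathcal Z}$ be the event that

$$\xi(w,I\cup\{v\})=\mathbf 1\{I\in\mathcal Z\}\qquad\text{for all }w\in W\text{ and all }I\subseteq Z\text{ with }|I|<d.$$

On this event, a negative $v$ has type $t(\mathcal Z)$. Indeed, if $A\cap W\ne\varnothing$, the double product in (9) equals $\mathbf 1\{A\cap Z\in\mathcal Z\}$, matching (8). If $A\cap W=\varnothing$, then $A\cap Z$ has size $d$, and both values are zero.

The event $E_{\mathcal Z}$ prescribes at most $b2^b$ independent bits, and each prescribed zero has probability at least $1/2$. Using (6) and $\lambda_0=1$,

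$$\Pr(E_{\mathcal Z})\ \ge\ 2^{-b2^b}\,\eta^{|W|\sum_{I\in\mathcal Z}\lambda_{|I|+1}}\ \ge\ 2^{-b2^b}\,\eta\prod_{\varnothing\ne I\in\mathcal Z}\eta^{\lambda_{|I|}}\ \ge\ 2^{-b2^b}\,\eta\,\Pr(\mathcal Z_v=\mathcal Z).$$

The label $\ell_v$ is independent of $\xi$. Since $1-\varepsilon\ge1/2$ and $\eta=\Lambda\varepsilon$, it follows that

$$\Pr\big(\ell_v=-1,\ t_v=t(\mathcal Z)\big)\ \ge\ 2^{2^b}\Pr\big(\ell_v=+1,\ \mathcal Z_v=\mathcal Z\big).$$

There are at most $2^{2^b}$ down-sets on $Z$. At every type, the negative probability is therefore at least the total positive probability contributed by shallow down-sets. Only the other down-sets can contribute to $\Gamma$.

By (7), a given $d$-subset of $Z$ lies in $\mathcal Z_v$ with probability $\eta^{d/(b+1-d)}$. A union bound and (5) give

$$\Gamma\le\varepsilon\Pr(\mathcal Z_v\text{ is not shallow})\le\varepsilon\binom bd\eta^{d/(b+1-d)}\le\frac\rho2.\qquad∎$$

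It remains to show that the shares give a decoder essentially no advantage beyond the type. We use the inequality of Finner (1992). Suppose $f_1,\dots,f_N$ are nonnegative functions of finitely many independent random variables, and each variable is used by at most $q$ of the functions. Then

$$\mathbb E\prod_vf_v\le\prod_v\big(\mathbb Ef_v^{\,q}\big)^{1/q}.$$

If at most $N$ functions $G_v\in[-1,1]$ have this dependence structure, Finner's inequality and Hoeffding's lemma give $\mathbb E\,e^{\theta\sum_v(G_v-\mathbb EG_v)}\le e^{Nq\theta^2/2}$. As in Gavinsky et al. (2015), Markov's inequality then gives, for $\Delta>0$,

$$\Pr\Big(\sum_v(G_v-\mathbb EG_v)\ge\Delta N\Big)\le e^{-\Delta^2N/(2q)}. \tag{10}$$

*Proof of Theorem 3.* Fix a decoder. An item is specified by at most $b$ names, two answer bits for each name, and a note. There are at most $(4N+1)^b2^{L+1}$ specifications. Fix one, and let $B$ be a set of exactly $b$ names containing those it uses.

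The candidate policy is determined by $\mathcal G$. Let $\varphi(x)$ be its probability of answering $1$ on $x$. Its gain over $\sigma_0$ is

$$\frac1N\sum_{v=1}^NG_v,\qquad G_v:=\ell_v\,\varphi(x_v).$$

Let $\mathcal F$ consist of $\mathcal G$, all labels and all bits $\xi$. Given $\mathcal F$, the vectors $(\chi_{v,A})_{v\in A\setminus B}$ are independent across $A$. Each is used by at most $d+1$ of the functions $G_v$ with $v\notin B$. By (10),

$$\sum_{v\notin B}G_v\le\sum_{v\notin B}\mathbb E[G_v\mid\mathcal F]+\frac{\rho N}8,$$

except with probability $e^{-\rho^2N/(128(d+1))}$.

Consider the shares of a single name $v\notin B$. Those with $A\setminus B=\{v\}$ are determined by $\mathcal G$ and $t_v$. The others are independent uniform bits given $\mathcal F$, because their sets contain a second name outside $B$. Consequently

$$\mathbb E[G_v\mid\mathcal F]=\ell_v\,\varphi_v(t_v)$$

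for some function $\varphi_v$ with values in $[0,1]$ that is determined by $\mathcal G$.

Given $\mathcal G$, these variables are independent. Each has mean at most $\Gamma\le\rho/2$ by Lemma 3. By (10) with $q=1$, their sum is at most $\rho N/2+\rho N/8$, except with probability $e^{-\rho^2N/128}$.

The names in $B$ add at most $b/N$ to the gain. If $N>4b/\rho$, the gain is therefore less than $\rho$ outside the two exceptional events. The probability that any item has gain at least $\rho$ is at most

$$2\,(4N+1)^b\,2^{L+1}\exp\Big(-\frac{\rho^2N}{128(d+1)}\Big).$$

This bound does not depend on the decoder, and it tends to zero as $N\to\infty$.

Finally, $M(\sigma_0)$ is one third of the fraction of positive names. It is at least $\varepsilon/6$ with probability tending to one. Taking $N$ large proves the theorem, with $c_{b,d}=c_0/6$ for $b\ge d$ and $c_{b,d}=1/12$ for $b<d$. ∎

### A.5 Proofs of the corollaries

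*Proof of Corollary 1.* Run Theorem 2 with $\gamma=1$, and let $K$ and $Q$ be as in Appendix A.1. We count acceptance histories as in Y. Wang et al. (2026).

Condition on all randomness other than the panel and its rollouts. A proposal and its incumbent are then determined by the proposal's index and the set of earlier accepted indices. With at most $Q$ proposals and $K$ acceptances, there are at most $(Q+1)^{K+1}$ possibilities.

For each of them, the panel estimate is an average of $n$ i.i.d. variables in $[-1,1]$ whose mean is the gain. By Hoeffding's inequality, it errs by more than $\rho/2$ with probability at most $2e^{-n\rho^2/8}$. All the estimates are therefore within $\rho/2$ with probability at least $1-\delta$, provided

$$n\ge\frac8{\rho^2}\Big[(K+1)\ln(Q+1)+\ln\frac2\delta\Big].$$

Consider the $\rho$-gate that follows the panel whenever the true gain lies in $[\rho,2\rho)$. On the event just described, its run coincides with the panel's run, by induction on the proposals. Theorem 2 applies to this gate and fails with probability at most $\delta$. Substituting $\rho=\varepsilon^2/240$ gives the stated sizes. ∎

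*Proof of Corollary 2.* Associate with each concept $c$ the verifier $s(x,y)=\mathbf 1\{c(x)=y\}$. This verifier class has contrastive dimension at most $d$. Take $\sigma=f$ and $\pi=1-f$. Then $M(\sigma)=\varepsilon$, each contrast is determined by its task and $f$, and each candidate policy is a classifier.

With $\rho=(\varepsilon/30)^{d+1}$ and $b=d$, the target in Appendix A.2 is at most $\varepsilon$. An episode therefore ends in acceptance with positive probability, so some $d$-item has gain at least $\rho$. The templates do not depend on $\rho$ or $\varepsilon$, so their decoder is the required reconstruction map. For the second claim, use Appendix A.3 with $\gamma=1$ and $\rho=\varepsilon^2/240$. ∎
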